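\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\sel}{sel}

\title{Nearly Optimal Coresets with Side Information\\ for Nonsmooth Convex Sums in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
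\maketitle

\begin{abstract}
How many terms of an average of nonsmooth convex functions must be kept in order to recover an $\eps$-optimal point? We answer this for every compact convex feasible set $D\subset\R^d$ and every compact symmetric set $G$ of permitted subgradients, up to logarithmic factors in the size and a constant factor in $\eps$. A coreset here consists of input terms and a short string of bits, from which a fixed deterministic rule reconstructs a feasible point. Let $m\ge2$ bound the fat-shattering dimension of the \emph{linear} functions with slopes in $G$ on $D$, at a scale proportional to $\eps$, and let $\rho$ be the diameter of $D$ as measured by $G$. Then $O(m\log^4m)$ terms and $m\,\mathrm{polylog}(m)\log(2+\rho/\eps)$ bits suffice. Conversely, terms and bits together must number nearly as many as the same dimension at scale $8\eps$. For Euclidean Lipschitz problems on the simplex, for instance, the size is $\tilde O(1/\eps)$, independently of the dimension and of the number of terms. For a maximum of $n$ affine functions, a deterministic iteration of Frank--Wolfe form attains the same size up to a factor $O(\log^3n)$. We use no smoothing, proximal function or curvature assumption. The results concern size, and the constructions are not efficient in general.
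\end{abstract}

\section{Introduction}

Many tasks in data analysis are convex programs with one term for each observation. When there are too many observations to store or transmit, one would like to keep a few of them and still be able to produce a good solution. Such a subset is called a \emph{coreset}. Ideally its size reflects the geometry of the problem and the required accuracy, and nothing else.

For smooth objectives, Clarkson \cite{clarkson} explained many coreset results at once through the Frank--Wolfe (FW) algorithm. Each iteration brings in one example, and $O(1/\eps)$ iterations suffice when a curvature constant is bounded. Ravi, Collins and Singh \cite{ravi} argued that smoothness belongs to this proof and should not be needed for the conclusion. They gave a deterministic nonsmooth FW method that uses no smoothing or proximal function and converges in $O(1/\eps^2)$ iterations under a generalized curvature bound. Their method yields a coreset when each of its min--max subproblems has a sparse solution. This has to be checked separately for each problem. For the $\ell_1$-regularized Support Vector Machine (SVM), for example, the resulting size depends on the number of nearly active features.

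Their work leaves a general question open: \emph{in which geometries do nonsmooth convex problems have small coresets, and how small can they be?} We show that a single parameter of the linear problem gives the answer.

\subsection{Overview of this work and related results}

We study
\begin{equation}\label{eq:problem}
\min_{x\in D}\;F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $D\subset\R^d$ is compact and convex and each $f_i$ is convex with subgradients in a compact symmetric set $G$. A coreset stores some of the $f_i$ and some bits. A rule that depends only on $D$, $G$ and $\eps$ must turn these into an $\eps$-optimal point of $D$. A sparse FW iterate with rounded coefficients is a description of this kind, and so is a subset with rounded weights together with a fixed solver.

Let $\fat_D(s)$ be the largest $j$ for which $j$ functionals from $G$ map $D$ onto a set containing a cube of side $s$. Our main result is that the least possible number of stored terms and bits satisfies
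\begin{equation}\label{eq:summary}
\fat_D(8\eps)\;\lesssim\;\text{optimal size}\;\lesssim\;2+\fat_D(\eps/48).
\end{equation}
Here $\lesssim$ hides factors polylogarithmic in the dimension displayed and, on the right, one factor $\log(2+\rho/\eps)$, where $\rho$ is the diameter of $D$ as measured by $G$. Neither $n$ nor $d$ appears.

\emph{Relevance.} The quantity in \eqref{eq:summary} involves only linear functions. The nonlinear losses can be far more complex: uniform convergence for them needs $\Omega(d)$ samples even in the Euclidean ball \cite{feldman}. A random sample by itself also needs $\Omega(1/\eps^2)$ terms already for $d=1$, since it must detect a bias of $\eps$. The bound \eqref{eq:summary} has neither limitation. It is $\tilde O(1/\eps^2)$ in the Euclidean ball and $\tilde O(1/\eps)$ for Euclidean Lipschitz problems on the simplex. For $\ell_1$-regularized models over binary features of VC dimension $v$ it is $\tilde O(\eps^{-2v/(v+1)})$.

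\emph{Relation to existing work.} The general results known to us fall into three groups.

(1) Iterative methods. Besides \cite{clarkson,ravi}, there is an optimal $O(1/\eps^2)$ nonsmooth FW method in Euclidean space, based on Moreau smoothing \cite{moles}. In other geometries, methods with a proximal function are governed by martingale type \cite{sst}. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{nondual} recently obtained first-order methods faster than $1/\eps^2$ in nondual geometries, including the $\ell_1$ ball with Euclidean Lipschitz objectives. Under an additional assumption they give a general bound in terms of the \emph{sequential} fat-shattering dimension. For a maximum of functions, the terms queried by such a method form a coreset. These sequential parameters can be unbounded while $\fat_D$ stays bounded (Section~\ref{sec:svm}).

(2) Solving on a subset. The guarantees for minimizing a random subproblem \cite{cly} or a selected weighted subproblem \cite{selection} depend on $d$.

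(3) Sample compression. Our definition is that of a compression scheme with side information \cite{lw}. For binary classes, see \cite{my,cai}. For real-valued classes, the schemes of \cite{hks,aiyer} have size independent of $n$ but pay for the dual fat-shattering dimension. Closest in form to \eqref{eq:summary} is the scheme of Zhang, Yang and Wang \cite{zhang} for the squared loss, whose size is nearly linear in the fat-shattering dimension. In these works an example sees the hypothesis through a single prediction. Our examples are arbitrary convex functions of the whole vector $x$, and the output must lie in $D$.

We borrow two tools from learning theory. The first is the leave-one-out analysis of bagging due to Montasser \cite{montasser}, with the half-samples used by Hanneke and Shaeiri \cite{hs}. The second is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{ahhm}. We prove the versions that we need.

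\emph{Summary of our contributions.} Section~\ref{sec:prelim} sets up the definitions. Section~\ref{sec:main} proves both sides of \eqref{eq:summary}. Its main new ingredient is geometric: if $\fat_D(\gamma)\le m$, then about $m$ bits place any point of $D$ near a convex subset whose dimension at each scale $s\ge22\gamma$ is at most about $m\gamma/s$. Section~\ref{sec:problems} treats a maximum of affine functions and evaluates the bounds for specific problems.

\section{Preliminary Concepts}\label{sec:prelim}

Throughout, $D\subset\R^d$ is nonempty, compact and convex, and $G=-G\subset\R^d$ is nonempty and compact. Distances and diameters refer to the seminorm $\|x\|=\max_{g\in G}\ip gx$, and $\rho=\diam D$. Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

An \emph{example} is a function $f:D\to\R$ such that for every $x\in D$ there is $g\in G$ with
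\[
f(y)\ge f(x)+\ip g{y-x}\qquad\text{for all }y\in D.
\]
Examples are convex and satisfy $|f(x)-f(y)|\le\|x-y\|$. When $G$ is the dual unit ball of a norm, they are exactly the convex functions that are $1$-Lipschitz in that norm.

\begin{definition}
A \emph{coreset scheme} with $k$ examples, $b$ bits and error $\eps$ is a map from lists of at most $k$ examples and strings in $\{0,1\}^b$ to $D$, with the following property. For every instance of \eqref{eq:problem}, some list of its examples (repetitions allowed) and some string are mapped to a point $\hat x$ with $F(\hat x)\le\min_DF+\eps$. We call the map the \emph{reconstruction rule}. Schemes for the objective $\max_if_i$ are defined in the same way.
\end{definition}

One might hope to dispense with the rule and accept any minimizer of the stored examples. A variant of the constructions in \cite{ssss,feldman} shows that this is too much to ask.

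\begin{example}
Let $k\ge2$ and $n=2k$. Index the coordinates by the $k$-subsets $c$ of $[n]$. Let $D$ be the simplex, $G$ the Euclidean unit ball, and $f_i(x)=\max_{c\not\ni i}x_c$. Any $k$ examples, with any nonnegative weights, are minimized by a vertex $e_c$ such that $c$ contains their indices. This vertex has $F(e_c)=1/2$, whereas the barycenter has value $1/\binom{2k}k\le1/6$.
\end{example}

A \emph{cube of side $s$} in $\R^j$ is a translate of $[0,s]^j$. For a compact convex $K\subseteq D$ and $s>0$, let $\fat_K(s)$ be the largest $j\ge0$ for which there are $g_1,\dots,g_j\in G$ such that
\[
\{(\ip{g_1}x,\dots,\ip{g_j}x):x\in K\}\quad\text{contains a cube of side }s.
\]
This number is at most $d$, is nonincreasing in $s$, and is nondecreasing in $K$. It is the usual fat-shattering dimension with gap $s$, because of the following fact about a compact convex set $Z\subset\R^j$:
\begin{equation}\label{eq:cube}
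\begin{gathered}
\text{if for each $I\subseteq[j]$ some $z\in Z$ has $z_i\ge s$ on $I$ and $z_i\le0$ off $I$,}\\
\text{then }Z\supseteq[0,s]^j.
\end{gathered}
\end{equation}
Indeed, for a direction $a$, the choice $I=\{i:a_i>0\}$ shows that the support function of $Z$ at $a$ is at least that of the cube.

\emph{Basic idea.} We record the approximate value of each stored example at the optimum, which turns the example into a convex constraint. We then average feasible points of subsets of the stored constraints. The error of this average can be analyzed as if the constraints were linear. With $k$ examples, violations of size about $s$ contribute roughly $s\fat_D(s)/k$ to the error. For large $s$ this can be far more than $\eps$ when $k$ is only about $\fat_D(\eps)$. We therefore first spend some bits to replace $D$ by a section $K$ on which $s\fat_K(s)$ is small at all larger scales at once.

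\section{Coreset Results}\label{sec:main}

Fix $\eps>0$ and put
\begin{equation}\label{eq:parameters}
\gamma=\frac\eps{48},\quad m=\max\{2,\fat_D(\gamma)\},\quad R=256m^2,\quad H=\lceil m\log R\rceil,\quad J=1+\lfloor\log H\rfloor .
\end{equation}
Thus $H=O(m\log m)$ and $J=O(\log m)$. Let $k$ be the least positive integer with
\begin{equation}\label{eq:k}
k+1\ge66\,JH\log^2(k+2),
\end{equation}
so that $k=O(m\log^4m)$. For a nonempty compact set $C$, let $\sel C$ be its lexicographically least point. Any other fixed choice of a point of $C$ would do. Algorithm~\ref{alg:sum} also uses a finite family $\cK$ of convex subsets of $D$. This family depends only on $D$, $G$ and $\eps$, and is constructed in Proposition~\ref{prop:family}.

\begin{algorithm}[ht]
\caption{Coreset for an average of convex functions}\label{alg:sum}
\begin{algorithmic}
\STATE \textbf{Selection.} Input: examples $f_1,\dots,f_n$, a probability vector $q$, and a point $x_*\in D$.
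\STATE\quad Choose $K\in\cK$ and $x^\circ\in K$ with $\|x^\circ-x_*\|\le\gamma$.
\STATE\quad Set the levels $c_i=\lceil(f_i(x^\circ)-\min_Kf_i)/\gamma\rceil$ and the constraints $\phi_i=f_i-\min_Kf_i-\gamma c_i$.
\STATE\quad Choose $(i_1,\dots,i_k)\in[n]^k$ whose reconstruction $\hat x$ minimizes $\sum_iq_i\,\phi_i(\hat x)_+$.
\STATE\quad Store $f_{i_1},\dots,f_{i_k}$, their levels, and the index of $K$ in $\cK$.
\STATE \textbf{Reconstruction.}
\STATE\quad For each $T\subseteq[k]$ let $s_T=\sel\{y\in K:\phi_{i_a}(y)\le0\text{ for all }a\in T\}$.
\STATE\quad Return $\hat x=2^{-k}\sum_{T\subseteq[k]}s_T$.
\end{algorithmic}
\end{algorithm}

The definition of the levels and the Lipschitz property give
\begin{equation}\label{eq:levels}
\phi_i(x^\circ)\le0,\qquad f_i(x)-f_i(x_*)\le\phi_i(x)+2\gamma\quad\text{for all }x\in D.
\end{equation}
In particular, every set to which $\sel$ is applied contains $x^\circ$.

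\begin{theorem}\label{thm:upper}
Let $m=\max\{2,\fat_D(\eps/48)\}$. For all examples $f_1,\dots,f_n$, every probability vector $q$ and every $x_*\in D$, Algorithm~\ref{alg:sum} stores
\[
O(m\log^4m)\ \text{ examples}\qquad\text{and}\qquad O\big(m\log^5m+m\log^2m\,\log(2+\rho/\eps)\big)\ \text{ bits},
\]
and reconstructs a point $\hat x\in D$ with
\begin{equation}\label{eq:guarantee}
\sum_{i=1}^nq_i\,\big(f_i(\hat x)-f_i(x_*)\big)_+\le\eps .
\end{equation}
With $q$ uniform and $x_*$ optimal, it is a coreset scheme with error $\eps$ for \eqref{eq:problem}.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $j=\fat_D(8\eps)$. Every coreset scheme with $k'$ examples, $b$ bits and error $\eps$ satisfies
\[
k'\log(2j+1)+b\ge j/6 .
\]
This holds both for \eqref{eq:problem} and for a maximum of affine examples, already on instances with $n=j$.
\end{theorem}

\emph{Remarks.} The guarantee \eqref{eq:guarantee} is stronger than near-optimality, because gains on some examples do not offset losses on others. It therefore covers every objective that is nondecreasing in the values $f_i(x)$ and $1$-Lipschitz in their $q$-weighted $\ell_1$ norm. One such objective is the nonconvex one obtained from \eqref{eq:problem} by dropping a prescribed number of the largest terms.

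The bits can also be absorbed into the ordered list. If the input contains two distinct examples, append these two and then spell out the string with copies of them. If it does not, a single example describes the whole problem.

\emph{Ingredients:} We first construct $\cK$ by a volume argument. We then show that on each $K\in\cK$ the violations of affine constraints follow few patterns. Finally, a leave-one-out argument carries this over to convex constraints. The first lemma is a simple relative of Vershynin's theorem on integer cells in convex sets \cite{vershynin}. By convention, a point has $0$-dimensional volume $1$.

\begin{lemma}\label{lem:volume}
Let $B\subset\R^h$ be compact and convex, and let $t>0$. Suppose that each coordinate varies by at most $Rt$ on $B$, and that no projection of $B$ onto more than $m$ coordinates contains a cube of side $t$. Then $\vol(B)\le(2t)^hR^m$.
\end{lemma}

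\begin{proof}
Let $A$ be a compact convex set in a coordinate space, let $i$ be one of its coordinates, and let $A'$ be the projection of $A$ that deletes coordinate $i$. A line parallel to $e_i$ meets $A$ in an interval, and intersecting with $A-te_i$ shortens that interval by at most $t$. Hence
\[
\vol(A)\le t\vol(A')+\vol\big(A\cap(A-te_i)\big).
\]
Starting from $B$, apply this for $i=1,\dots,h$ in turn to every set obtained so far. The result is
\[
\vol(B)\le\sum_{I\subseteq[h]}t^{h-|I|}\vol(A_I),
\]
where $A_I\subset\R^I$ arises by intersecting at the coordinates in $I$ and projecting at the others.

By induction over the steps, $A_I+t\{0,1\}^I$ lies in the projection of $B$ onto $\R^I$. That projection is convex, so $A_I$ is empty when $|I|>m$. For the remaining $I$ we have $\vol(A_I)\le(Rt)^{|I|}$. Each of the $2^h$ terms is therefore at most $t^hR^m$.
\end{proof}

\begin{lemma}[Flattening]\label{lem:flatten}
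Let $t\ge\gamma$, and let $C\subseteq D$ be nonempty, compact and convex with $\diam C\le Rt$. There is a family of at most $(3HR)^H$ nonempty compact convex subsets $K$ of $C$ such that every point of $C$ is within distance $t$ of one of them, and each of them satisfies
\[
\diam K\le22Ht,\qquad\fat_K(s)\le\frac{22Ht}s\quad\text{for all }s\ge22t .
\]
\end{lemma}

\begin{proof}
Consider all $h\ge0$ and all linear maps $P:\R^d\to\R^h$ with rows in $G$. Choose one that maximizes
\begin{equation}\label{eq:ratio}
\vol(PC)/(4t)^h .
\end{equation}
A maximizer exists because the volume vanishes for $h>d$, the volume is continuous in $P$, and $G$ is compact. The choice $h=0$ shows that the maximum is at least $1$. Since $\fat_C(t)\le m$, Lemma~\ref{lem:volume} gives $(4t)^h\le(2t)^hR^m$. Thus $h\le H$.

\smallskip\noindent\textbf{Every section satisfies the two bounds.}
Let $K=\{y\in C:Py=u\}$, where $u\in PC$. Suppose that $P'$ has $j\ge1$ rows in $G$ and that $P'K$ contains a cube $Q$ of side $s$. Put $B=\{(Py,P'y):y\in C\}$ and $\lambda=j/(h+j)$. By convexity,
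\[
B\supseteq(1-\lambda)B+\lambda(\{u\}\times Q).
\]
The set on the right projects onto a translate of $(1-\lambda)PC$ in $\R^h$. Each fiber of this projection contains a translate of $\lambda Q$. By the maximality of \eqref{eq:ratio} and Fubini's theorem,
\[
(4t)^j\vol(PC)\ \ge\ \vol(B)\ \ge\ (1-\lambda)^h(\lambda s)^j\vol(PC).
\]
We have $(1-\lambda)^h=(1+j/h)^{-h}\ge e^{-j}$, and this factor is $1$ when $h=0$. Taking $j$th roots gives
\begin{equation}\label{eq:side}
s\le4et/\lambda\le11t\,(1+H/j).
\end{equation}
The case $j=1$ gives $\diam K\le22Ht$. If $s\ge22t$, then \eqref{eq:side} gives $s/2\le11tH/j$, which is the bound on $\fat_K(s)$.

\smallskip\noindent\textbf{Few sections suffice.}
If $h=0$, the only section is $C$ itself. Otherwise choose affine coordinates on $\R^h$ in which a simplex of largest volume in $PC$ has vertices $0,e_1,\dots,e_h$. Then
\[
[0,1/h]^h\subseteq PC\subseteq[-1,1]^h .
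\]
The second inclusion holds because replacing the vertex $e_i$ by a point $u$ multiplies the volume of the simplex by $|u_i|$.

Take the sections over the points of $PC$ that lie on the grid $(hR)^{-1}\mathbb Z^h$. There are at most $(2hR+1)^h\le(3HR)^H$ of them. For $x\in C$, the set $(1-1/R)Px+(1/R)PC$ contains a cube of side $1/(hR)$, and hence a grid point. So for some $x'\in C$ the point $(1-1/R)x+x'/R$ lies in a chosen section. Its distance from $x$ is at most $\diam(C)/R\le t$.
\end{proof}

\begin{proposition}\label{prop:family}
There is a family $\cK$ of nonempty compact convex subsets of $D$, with
\[
\log|\cK|=O\big(m\log^2m\,\log(2+\rho/\eps)\big),
\]
such that every point of $D$ is within distance $\gamma$ of a member of $\cK$, and every $K\in\cK$ satisfies
\begin{equation}\label{eq:flat}
\diam K\le22H\gamma,\qquad\fat_K(s)\le\frac{22H\gamma}s\quad\text{for all }s\ge22\gamma .
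\end{equation}
\end{proposition}

\begin{proof}
For $m\ge2$ we have $\log R\le5m$. Hence $H\le5m^2$ and $22H+2\le R/2$. In Lemma~\ref{lem:flatten}, replace each $K$ by the set of points of $C$ within distance $t$ of it. These compact convex sets cover $C$ and have diameter at most $(22H+2)t\le Rt/2$.

Let $L\ge0$ be the least integer with $2^LR\gamma\ge\rho$. Starting from $D$, apply this covering step recursively with $t=2^L\gamma,\dots,2\gamma$. We obtain a cover of $D$ by at most $(3HR)^{HL}$ compact convex sets of diameter at most $R\gamma$. Apply Lemma~\ref{lem:flatten} with $t=\gamma$ to each of them, and let $\cK$ consist of all the resulting sets. Then $\log|\cK|\le(L+1)H\log(3HR)$, which is the stated bound.
\end{proof}

The next lemma applies the disambiguation argument of \cite{ahhm} at each scale. The point of \eqref{eq:flat} is that the product $2^jM_j$ below does not depend on $j$.

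\begin{lemma}[Violation patterns]\label{lem:patterns}
Let $K\in\cK$ and $N\ge1$. Let $\ell_1,\dots,\ell_N$ be affine functions with slopes in $G$ that are all nonpositive at some point of $K$. For $0\le j<J$ put $M_j=2^{-j}H\log^2(N+1)$, so that $M_j\ge1$. There are maps $A_j$ from $K$ to the subsets of $[N]$ such that $A_j$ takes at most $2^{M_j}$ values and, for all $y\in K$ and $i\in[N]$,
\begin{equation}\label{eq:patterns}
A_j(y)\subseteq\{a:\ell_a(y)>0\},\qquad
\ell_i(y)_+\le22\gamma\Big(1+\sum_{j<J}2^j\,\mathbf 1[i\in A_j(y)]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and let $s=22\gamma2^j$. Say that $Y\subseteq K$ \emph{shatters} $I\subseteq[N]$ if every assignment of the conditions $\ell_i\le0$ and $\ell_i\ge s$ to the indices $i\in I$ is met by a point of $Y$. Let $\sh(Y)$ be the number of sets shattered by $Y$. A nonempty $Y$ shatters the empty set. By \eqref{eq:cube} and \eqref{eq:flat}, a set shattered by $K$ has at most $2^{-j}H$ elements. Therefore
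\[
\log\sh(K)\le2^{-j}H\log(N+1).
\]

Write $Y_i^0=\{y\in Y:\ell_i(y)\le0\}$ and $Y_i^1=\{y\in Y:\ell_i(y)\ge s\}$. Then
\begin{equation}\label{eq:halve}
\sh(Y_i^0)+\sh(Y_i^1)\le\sh(Y).
\end{equation}
Indeed, neither part shatters a set containing $i$. A set shattered by either part is shattered by $Y$. If both parts shatter $I$, then $Y$ also shatters $I\cup\{i\}$.

Given $y\in K$, start with $Y=K$ and label $i=1,\dots,N$ in order, as follows. Let $a\in\{0,1\}$ maximize $\sh(Y_i^a)$, with ties resolved in favor of $0$. If $y\in Y_i^{1-a}$, call $i$ a \emph{mistake}, give it the label $1-a$, and replace $Y$ by $Y_i^{1-a}$. Otherwise give $i$ the label $a$ and leave $Y$ unchanged. Let $A_j(y)$ be the set of indices labeled $1$. By construction,
\[
\{i:\ell_i(y)\ge s\}\subseteq A_j(y)\subseteq\{i:\ell_i(y)>0\}.
\]
The point $y$ always remains in $Y$, and by \eqref{eq:halve} each mistake at least halves $\sh(Y)$. So there are at most $\log\sh(K)$ mistakes. The set of mistakes determines all the labels. Hence $A_j$ takes at most $(N+1)^{\log\sh(K)}\le2^{M_j}$ values.

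Finally, the diameter bound in \eqref{eq:flat} gives $\ell_i(y)\le22H\gamma<22\gamma2^J$. The inequality in \eqref{eq:patterns} is clear if $\ell_i(y)<22\gamma$. Otherwise $22\gamma2^r\le\ell_i(y)<22\gamma2^{r+1}$ for some $0\le r<J$. Then $i$ belongs to $A_0(y),\dots,A_r(y)$, and the right-hand side is at least $22\gamma2^{r+1}$.
\end{proof}

We now pass to convex constraints. The leave-one-out argument follows \cite{montasser,hs}, with a subgradient playing the role of the adversarial perturbation.

\begin{lemma}[Leave one out]\label{lem:loo}
Let $K\in\cK$ and $N=k+1$. Let $\psi_1,\dots,\psi_N$ be examples that are all nonpositive at some point of $K$. Let $x^{(i)}$ be the point that Algorithm~\ref{alg:sum} reconstructs from $K$ and the $k$ constraints $\psi_a$, $a\ne i$. Then
\[
\frac1N\sum_{i=1}^N\psi_i(x^{(i)})_+\le46\gamma .
\]
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random subset of $[N]$, and let $s_T=\sel\{y\in K:\psi_a(y)\le0\text{ for all }a\in T\}$. Then $x^{(i)}=\E[s_T\mid i\notin T]$. Choose an affine function $\ell_i$ with slope in $G$ such that $\ell_i\le\psi_i$ on $D$, with equality at $x^{(i)}$. The functions $\ell_i$ do not depend on $T$. Since $\ell_i(s_T)\le0$ whenever $i\in T$,
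\begin{equation}\label{eq:linearize}
\psi_i(x^{(i)})_+=\big(\E[\ell_i(s_T)\mid i\notin T]\big)_+\le2\,\E\,\ell_i(s_T)_+ .
\end{equation}

Apply Lemma~\ref{lem:patterns} to $\ell_1,\dots,\ell_N$. The set $A_j(s_T)$ is disjoint from $T$. A fixed set $A$ is disjoint from $T$ with probability $2^{-|A|}$. A union bound over the values of $A_j$ therefore gives
\[
\Pr\big[\,|A_j(s_T)|\ge M_j+u\,\big]\le2^{-u}\qquad(u\ge0).
\]
Integrating, $\E|A_j(s_T)|\le M_j+2\le3M_j$. Now sum \eqref{eq:linearize} over $i$ and use \eqref{eq:patterns} and \eqref{eq:k}:
\[
\sum_{i=1}^N\psi_i(x^{(i)})_+\le44\gamma\Big(N+3\sum_{j<J}2^jM_j\Big)
=44\gamma\big(N+3JH\log^2(N+1)\big)\le46\gamma N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Proposition~\ref{prop:family} provides $K$ and $x^\circ$. Draw $i_1,\dots,i_{k+1}$ independently from $q$. By \eqref{eq:levels}, Lemma~\ref{lem:loo} applies to $\psi_a=\phi_{i_a}$ for every outcome. The $k+1$ terms in that lemma have the same expectation. So the point $\hat x$ reconstructed from $i_1,\dots,i_k$ satisfies
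\[
\E\sum_iq_i\,\phi_i(\hat x)_+=\E\,\phi_{i_{k+1}}(\hat x)_+\le46\gamma .
\]
The list chosen by the algorithm does at least as well as this average. By \eqref{eq:levels}, the left side of \eqref{eq:guarantee} is at most $48\gamma=\eps$.

By \eqref{eq:flat}, each level $c_i$ lies in $\{0,\dots,22H\}$. The algorithm thus stores $k$ examples and $k\lceil\log(22H+1)\rceil+\lceil\log|\cK|\rceil$ bits. These determine $K$ and the stored constraints $\phi_{i_a}$, which are all that reconstruction uses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $j\ge1$. Let $g_1,\dots,g_j\in G$ map $D$ onto a set containing $r+[0,8\eps]^j$, and write $z_i(x)=\ip{g_i}x-r_i$. For $a\in\{0,1\}^j$, consider the instance
\[
f_i(x)=|z_i(x)-8\eps a_i|,\qquad i\in[j].
\]
Its optimal value is $0$. Given $x$, define $\hat a(x)\in\{0,1\}^j$ by $\hat a_i(x)=1$ if and only if $z_i(x)\ge4\eps$. If $\hat a_i(x)\ne a_i$, then $f_i(x)\ge4\eps$. So if $x$ is $\eps$-optimal, $\hat a(x)$ and $a$ differ in at most $j/4$ places. By Hoeffding's inequality, a single $x$ is $\eps$-optimal for at most a fraction $e^{-j/8}$ of the instances.

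These instances use only $2j$ examples in total. The scheme therefore has at most $(2j+1)^{k'}2^b$ outputs on them. Hence $(2j+1)^{k'}2^b\ge e^{j/8}\ge2^{j/6}$.

For a maximum of affine examples, take $f_i=z_i$ if $a_i=0$ and $f_i=8\eps-z_i$ if $a_i=1$. The optimal value is at most $0$, so every $\eps$-optimal $x$ has $\hat a(x)=a$. The same count applies.
\end{proof}

\emph{Comments:} The two parts of a coreset do different jobs. The bits fix the few directions in which $D$ has large volume. What remains may still have arbitrarily large dimension and metric entropy. By \eqref{eq:flat}, however, the cubes of side at least $22\gamma$ in its images have no more dimensions than the cubes inside an $\ell_1$ ball of radius $22H\gamma$. On such a set the part of the error above $O(\gamma)$ decreases like $1/k$ in the number of stored examples, up to logarithms.

\section{Nonsmooth Problems with Small Coresets}\label{sec:problems}

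Applying Theorem~\ref{thm:upper} requires only an estimate of $\fat_D$. In the corollaries below, $0<\eps\le1/2$, and $\tilde O$ and $\tilde\Omega$ hide only powers of $\log(1/\eps)$. The \emph{size} of a coreset counts examples and bits together.

\emph{Overview of problems.} We begin with a maximum of affine functions, which underlies several of the applications in \cite{ravi}. We then estimate $\fat_D$ for problems on the simplex and for $\ell_1$-regularized classifiers. Table~\ref{tab:summary} collects the results.

\subsection{Supremum of Linear Functions}

For the objective $\max_if_i$, a small average violation is not enough: every constraint must be nearly satisfied. When the $f_i$ are affine, we achieve this by adding examples adaptively. The selection rule combines reweighting in the style of \cite{clarksonlp} with a potential function of the kind used for online set cover \cite{setcover}.

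\begin{lemma}\label{lem:game}
Let $\cA$ be a family of at most $2^M$ subsets of $[n]$, where $M\ge1$. In round $t$ a player is shown a nonempty set $B_t\in\cA$ that contains none of her earlier picks, and she picks an element of $B_t$. She has a deterministic strategy under which no element of $[n]$ lies in $B_t$ for more than $3M\log(2n)$ values of $t$.
\end{lemma}

\begin{proof}
Start with weights $w_1\equiv1$ on $[n]$. After round $t$, multiply the weights on $B_t$ by $1+1/(2M)$. Define $p_t(A)=w_t(A\cap B_t)/w_t(B_t)$. Call $A\in\cA$ \emph{alive} as long as it contains no pick, and let
\[
\Psi_t=\sum_{A\text{ alive after round }t}\exp\Big(\sum_{\tau\le t}p_\tau(A)\Big).
\]
The player picks the element of $B_t$ that minimizes $\Psi_t$. A random pick from $p_t$ would multiply the term of each alive set $A$, in expectation, by $(1-p_t(A))e^{p_t(A)}\le1$. Hence $\Psi_t\le\Psi_0\le2^M$, and every set $A$ alive after round $t$ satisfies $\sum_{\tau\le t}p_\tau(A)\le M$.

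The set $B_t$ is alive after round $t-1$. Therefore
\[
w_t(B_t)=|B_t|+\frac1{2M}\sum_{\tau<t}w_\tau(B_\tau)\,p_\tau(B_t)\le n+\frac12\max_{\tau<t}w_\tau(B_\tau),
\]
where the maximum is $0$ for $t=1$. By induction, $w_t(B_t)\le2n$. If an element of $B_t$ has appeared in $c$ earlier sets, then $2^{c/(2M)}\le(1+1/(2M))^c\le2n$. So it appears at most $1+2M\log(2n)\le3M\log(2n)$ times in all.
\end{proof}

Let $f_1,\dots,f_n$ be affine with slopes in $G$, and let $x_*\in D$. Choose $K$, the levels and the constraints $\phi_i$ as in Algorithm~\ref{alg:sum}. The $\phi_i$ are affine, so Lemma~\ref{lem:patterns} applies to them directly with $N=n$. For each $j<J$, let player $j$ follow Lemma~\ref{lem:game} with $M=M_j$ and with $\cA$ the range of $A_j$.

\begin{algorithm}[ht]
\caption{Coreset for a maximum of affine functions}\label{alg:max}
\begin{algorithmic}
\STATE Let $S$ be the empty list and let $x_0=\sel K$.
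\FOR{$t=1,2,\dots$}
\STATE Compute $s_t=\sel\{y\in K:\phi_i(y)\le0\text{ for all }i\in S\}$.
\STATE Update $x_t=x_{t-1}+\frac1t(s_t-x_{t-1})$.
\STATE For each $j<J$: if $A_j(s_t)\ne\emptyset$, show it to player $j$ and append her pick to $S$; otherwise append $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update is the FW update, but the subproblem is a feasibility problem on the examples stored so far. Each iteration appends exactly $J=O(\log m)$ examples, so no sparsity assumption is needed.

\begin{theorem}\label{thm:max}
Let $f_1,\dots,f_n$ be affine with slopes in $G$, and let $x_*\in D$. With the parameters \eqref{eq:parameters}, the iterates of Algorithm~\ref{alg:max} satisfy
\begin{equation}\label{eq:rate}
\max_i\big(f_i(x_t)-f_i(x_*)\big)\le24\gamma+\frac{66\gamma JH\log^3(2n)}t .
\end{equation}
Consequently $\min_D\max_if_i$ has a coreset scheme with error $\eps$ that stores $O(m\log^3m\,\log^3(2n))$ examples, $O(\log m)$ bits per example, and $O(m\log^2m\,\log(2+\rho/\eps))$ further bits.
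\end{theorem}

\begin{proof}
By \eqref{eq:patterns}, $A_j(s_t)$ contains no index that was in $S$ when $s_t$ was computed. So each player is shown only sets allowed by Lemma~\ref{lem:game}. A given $i$ therefore lies in $A_j(s_\tau)$ for at most $3M_j\log(2n)$ values of $\tau$. Summing \eqref{eq:patterns} over the iterations,
\[
\sum_{\tau\le t}\phi_i(s_\tau)\le22\gamma\Big(t+3\log(2n)\sum_{j<J}2^jM_j\Big)\le22\gamma\big(t+3JH\log^3(2n)\big).
\]
Since $x_t$ is the average of $s_1,\dots,s_t$, this and \eqref{eq:levels} give \eqref{eq:rate}.

Take $x_*$ optimal and $t=\lceil3JH\log^3(2n)\rceil$. The right side of \eqref{eq:rate} is then at most $46\gamma\le\eps$. Store the $Jt$ examples of $S$ in order, their levels, and the index of $K$. The point $s_\tau$ is determined by the first $J(\tau-1)$ stored constraints, so $x_t$ can be reconstructed.
\end{proof}

By Theorem~\ref{thm:lower}, this size is optimal up to the logarithmic factors and the constant in the scale, whenever $n\ge\fat_D(8\eps)$. (Repeating an example does not change a maximum.)

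\subsection{Problems on the simplex}

If $g_1,\dots,g_j$ map $D$ onto a set containing a cube of side $s$, then for every $a\in\R^j$,
\begin{equation}\label{eq:width}
s\|a\|_1\le\max_{x,y\in D}\Big\langle\sum_ia_ig_i,\;x-y\Big\rangle .
\end{equation}
When $D$ and $G$ are Euclidean unit balls, averaging \eqref{eq:width} over $a\in\{-1,1\}^j$ gives $\fat_D(s)\le4/s^2$. This is the familiar exponent $2$. On the simplex the exponent drops to $1$.

\begin{corollary}\label{cor:simplex}
Averages of convex functions on the simplex $\Delta_d$ that are $1$-Lipschitz in the Euclidean norm have coresets of size $\tilde O(1/\eps)$, independently of $d$ and $n$. If $d>1/\eps$, size $\tilde\Omega(1/\eps)$ is necessary.
\end{corollary}

\begin{proof}
We use Spencer's partial coloring theorem \cite{spencer}: there are absolute constants $c,C>0$ such that, for any vectors $g_1,\dots,g_j$ of Euclidean norm at most $1$, some $a\in\{-1,0,1\}^j$ has $\|a\|_1\ge cj$ and $\|\sum_ia_ig_i\|_\infty\le C$. With \eqref{eq:width} this gives $\fat_D(s)\le2C/(cs)$.

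Conversely, the projection of $\Delta_d$ onto $j<d$ coordinates contains $[0,s]^j$ whenever $js\le1$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The balanced development problem considered in \cite{ravi} minimizes a maximum of $n$ linear functions, one for each product, over a simplex. If the coefficient vectors have Euclidean norm at most $1$, Theorem~\ref{thm:max} gives a coreset of $\tilde O(\eps^{-1}\log^3(2n))$ products, whatever the number of attributes.

\subsection{$\ell_1$-norm-regularized SVM}\label{sec:svm}

Let the columns of $A\in\{0,1\}^{d\times p}$ be $p$ binary features on a domain of $d$ points. The prediction vectors of $\ell_1$-regularized linear models form the set $D=\{Aw:\|w\|_1\le1\}$. Let $G$ be the unit $\ell_1$ ball, so that an example is any convex loss that is $1$-Lipschitz in the maximum norm. This includes the hinge loss $(1-yx_z)_+$ of a point $z$ with label $y=\pm1$. It also includes the robust hinge loss $\max_{z\in U}(1-yx_z)_+$ for an arbitrary nonempty set $U$ of perturbed points.

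\begin{corollary}\label{cor:svm}
Suppose that the features have VC dimension at most $v$, where $v\ge1$. Averages of such losses have coresets of size $\tilde O(\eps^{-2v/(v+1)})$. Maximizing the smallest margin of $n$ labeled points, to additive error $\eps$, has coresets of size $\tilde O(\eps^{-2v/(v+1)}\log^3(2n))$. The constants depend only on $v$.
\end{corollary}

\begin{proof}
We use the entropy bound for symmetric convex hulls of VC classes \cite[Theorems 2.6.4 and 2.6.9]{vw}: for every probability measure $\mu$ on $[d]$ and every $\delta>0$, the set $D$ can be covered by at most $\exp(C_v\delta^{-2v/(v+1)})$ balls of radius $\delta$ in $L_2(\mu)$.

Suppose that $g_1,\dots,g_j\in G$ map $D$ onto a set containing a cube of side $s$. Choose a probability measure $\mu$ that dominates $\frac1j\sum_i|g_i|$ coordinatewise. By the Cauchy--Schwarz inequality,
\[
\frac1j\sum_i\ip{g_i}x^2\le\|x\|_{L_2(\mu)}^2\qquad\text{for all }x\in\R^d .
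\]
A greedy choice and Hoeffding's inequality give at least $e^{j/8}$ vertices of the cube that differ pairwise in more than $j/4$ coordinates. Their preimages in $D$ are more than $s/2$ apart in $L_2(\mu)$. Taking $\delta=s/4$ gives $j\le8C_v(4/s)^{2v/(v+1)}$.

Since $\rho\le2$, the first claim follows from Theorem~\ref{thm:upper}. The second follows from Theorem~\ref{thm:max}, applied to the negative margins $f_i(x)=-y_ix_{z_i}$.
\end{proof}

The case $v=1$ already shows what is gained by avoiding proximal functions. Let $d=2^L$, and take the threshold features $(1,\dots,1,0,\dots,0)$. For a dyadic block $I\subseteq[d]$, let $u_I$ be the average of the features whose last $1$ lies in $I$. If $I'$ and $I''$ are the halves of $I$, then $u_I$ is the midpoint of $u_{I'}$ and $u_{I''}$, and these two points are at distance $1$. A function that is $1$-strongly convex in the maximum norm is therefore larger by at least $1/8$ at one of them than at $u_I$. So its range on $D$ is at least $L/8$. Similarly, binary search shows that the sequential fat-shattering dimension with gap $1$ is at least $L$. Bounds based on either quantity grow with $d$, whereas Corollary~\ref{cor:svm} gives $\tilde O(1/\eps)$ for averages.

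\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Feasible set & Lipschitz norm & $\fat_D(s)$ & Coreset size\\
\hline
Euclidean ball & $\ell_2$ & $\le4/s^2$ & $\tilde O(\eps^{-2})$\\
Simplex & $\ell_2$ & $O(1/s)$ & $\tilde O(\eps^{-1})$\\
$\ell_1$ models, VC dimension $v$ & $\ell_\infty$ & $O(s^{-2v/(v+1)})$ & $\tilde O(\eps^{-2v/(v+1)})$\\
\hline
\end{tabular}
\caption{Coreset sizes for averages of arbitrary $1$-Lipschitz convex functions. No entry depends on $n$ or $d$. Constants in the last row depend on $v$.}\label{tab:summary}
\end{table}

\section{Discussion}

We have shown that the coreset size of nonsmooth convex sums is governed, in every geometry, by the fat-shattering dimension of the linear problem. In particular, a family of geometries of bounded diameter has coresets of size depending only on $\eps$, for every $\eps>0$, if and only if $\fat_D(s)$ is bounded over the family for every $s>0$. This gives a precise form to the view in \cite{ravi} that smoothness is not what makes coresets possible.

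Three limitations remain. \emph{First}, the results bound size and not running time. Selection starts from a solution of the full problem, the family $\cK$ comes from a volume maximization, and Algorithm~\ref{alg:sum} searches $n^k$ lists and averages $2^k$ feasible points for each. \emph{Second}, the upper and lower bounds differ by logarithmic factors and use the scales $\eps/48$ and $8\eps$. \emph{Third}, Theorem~\ref{thm:max} requires affine functions. For a maximum of $n$ general convex functions, the relevant linearizations depend on the examples selected, and we do not know whether size $m\,\mathrm{polylog}(m,n,\rho/\eps)$ is possible.

\end{document}
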